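# The Number of Units Needed to Represent Finite State Machines in First-Order Single-Layer Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the size of the smallest first-order single-layer recurrent neural network (SLRNN) that implements a finite state machine (FSM) with $n$ states and $m$ input symbols, reading one symbol per time step. The method of Minsky, generalized by Alquézar and Sanfeliu, uses $mn$ recurrent units. We show that the worst-case number of hard-limiting units is $(n\min(m,n))^{1/2+o(1)}$, uniformly in $m$. The order is determined up to a constant factor in two cases. It is $n$ when $m\ge n$, and it is $\sqrt{mn}$ when $n^{\varepsilon}\le m\le n^{1-\varepsilon}$ and the number of parallel transitions is bounded. The main construction stores the transition table in the recurrent weights by means of a batch code, so that a single step both reads an entry and selects the next row. The upper bounds carry over, with stable operation, to sigmoid units.

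## 1 Introduction

The number of neurons needed to simulate a finite state machine is a classical measure of the efficiency of a recurrent architecture. Minsky (1967) assigned one unit to each of the $mn$ transitions. Alquézar and Sanfeliu (1995, Theorem 2) extended this solution, with the same number of units, to a class of activation functions. They left open the determination of the smallest SLRNN for a given FSM.

Smaller networks have mostly been sought for binary inputs. Alon *et al.* (1991) obtained $O(n^{3/4})$ units. Indyk (1995) and Horne and Hush (1996) obtained $O(\sqrt n)$ units, with matching lower bounds under additional assumptions. These networks spend several layers or time steps on each symbol. For general alphabets, the best bound known to us is Indyk's, in the form $O(m\sqrt n)$ reported by Svete and Cotterell (2023) and Svete *et al.* (2024). Those papers describe the factor $m$ as necessary. Our results show that it is not necessary for FSM simulation. Their lower bounds for reproducing the probabilities of weighted automata concern a different task.

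This paper determines the optimal exponent jointly in $m$ and $n$, in the strict setting of one layer, one step per symbol and no output delay. For example, when $m=\sqrt n$, Minsky's method uses $n^{3/2}$ units and Indyk's uses $O(n)$, whereas the optimum is $n^{3/4+o(1)}$.

We first describe a table model of FSM representation and prove its stability (Section 2). We then give the lower bound and the general upper bound (Section 3). Finally, we remove the remaining overhead for machines with few parallel transitions (Section 4).

## 2 A Table Model of Finite State Machine Representation in Single-Layer Recurrent Neural Networks

### 2.1 Basic definitions and background

We write $[k]=\{0,\dots,k-1\}$ and $\log x=\max(1,\log_2x)$, and $\mathbf 1[\cdot]$ denotes the indicator of a condition. Throughout, $m,n\ge2$.

An FSM is a Mealy machine with input alphabet $[m]$, output alphabet $[p]$, a set $S$ of at most $n$ states, a start state $q_0$, a transition function $\delta(a,q)$ and an output function $\eta(a,q)$. We discard unused output symbols and assume $p\le n^2$. Since $p\le mn$, this is no restriction when $m\le n$. The *multiplicity* of the FSM is the largest number of symbols that lead from one state to the same destination.

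A first-order SLRNN with $N$ recurrent units, augmented with an output layer, is given by an initial vector $\mathbf y^0\in\{0,1\}^N$ and the equations

$$\mathbf y^t=g_h\big(W\mathbf y^{t-1}+\mathbf b(a_t)\big),\qquad \mathbf o^t=g_h\big(W_O\mathbf y^t+\mathbf b_O\big). \tag{1}$$

The hard-limiter $g_h(\sigma)=\mathbf 1[\sigma\ge0]$ acts on each coordinate. Inputs have an orthogonal (one-hot) encoding, and $\mathbf b(a)$ is the bias vector plus the input weights of symbol $a$.

Put $q_t=\delta(a_t,q_{t-1})$. The network *implements* the FSM if, for every input string and every $t\ge1$, the vector $\mathbf o^t$ is the orthogonal code of $\eta(a_t,q_{t-1})$. As in the bound $mn$, we count recurrent units. Let $N(m,n)$ be the least number that suffices for every FSM with these parameters.

### 2.2 Construction of the table model

It is convenient to design networks from *cells*. A cell $r$ has a finite set $Z_r$ of integers and an integer net input $\ell_r^t$. The net input is a linear form in the cell values at time $t-1$, plus a term that depends on $a_t$. The value of the cell is

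$$c_r^t=\mathbf 1[\ell_r^t\in Z_r]=\sum_{z\in Z_r}\big(g_h(\ell_r^t-z)-g_h(\ell_r^t-z-1)\big). \tag{2}$$

Thus a cell is a linear combination of $2|Z_r|$ units. Substituting (2) into the net inputs gives a network of the form (1), without an additional layer.

All these units start at 0. One further unit $c_*$ starts at 1 and has constant net input $-1$, so it is active only at time 0.

Our cells will compare a stored key with a column index. Table look-up of this kind goes back to Lupanov (1973) and to the automaton constructions cited above. The first lemma makes numerical table entries available as linear forms. Its proof uses an easy relative of M. Hall's (1952) theorem on differences of permutations.

**Lemma 1.** *Let $\mathcal R$ be a finite set and let $V\ge2$. Attach numbers $j\in[V]$ and $o\in[V^2]$ to each pair $(u,v)\in\mathcal R\times[V]$. There are $35V$ key functions $\kappa_r:\mathcal R\to[V+1]$ and integer linear forms $J,E_1,E_2$ such that, for every $(u,v)$, these forms take the values $j,o,o^2$ on the vector $(\mathbf 1[\kappa_r(u)=v])_r$.*

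*Proof.* The numbers $j,o,o^2$ have $1+2+4=7$ digits in base $V$. It is therefore enough to represent one function $f:\mathcal R\times[V]\to[V]$ with $5V$ key functions.

Fix $u$. For $v=0,\dots,V-1$ in turn, choose $\theta(v)\in[2V]$ so that both $\theta$ and $v\mapsto\theta(v)+f(u,v)$ remain injective. At most $2(V-1)$ values are excluded at each step.

For $i\in[2V]$, let $\kappa_{-,i}(u)$ be the $v$ with $\theta(v)=i$. For $i\in[3V]$, let $\kappa_{+,i}(u)$ be the $v$ with $\theta(v)+f(u,v)=i$. If no such $v$ exists, the key is $V$. Exactly one key of each sign equals a given $v\in[V]$, and hence

$$\sum_i i\,\mathbf 1[\kappa_{+,i}(u)=v]-\sum_i i\,\mathbf 1[\kappa_{-,i}(u)=v]=f(u,v).\qquad\square$$

We call the cells that compute these indicators *data cells*. They supply the output layer, because output unit $k$ can compute

$$g_h(2kE_1-E_2-k^2)=g_h\big(-(o-k)^2\big)=\mathbf 1[o=k]. \tag{3}$$

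A *layout of width $V$* assigns distinct pairs $(u(q),j(q))$ to the states, where $u(q)\in\mathcal R$ is a *row* and $j(q)$ is a nonnegative integer with $m(j(q)+1)\le V$. The transition $(a,q)$ occupies the *slot* $mj(q)+a\in[V]$ of row $u(q)$. Distinct transitions of a row occupy distinct slots.

Lemma 1 can deliver the number $j$ of the next state. The difficulty is that every cell must also receive, at once, its key for the next row. One could devote a cell to each row and put the keys in its outgoing weights. However, such a cell responds to only one slot of the current row, while many slots may lead to the same next row. We therefore allow a row to be selected by many different sets of cells.

An *address code* for a layout consists of a finite set $X$, positive integers $\rho,\lambda$, an integer modulus $P>V$, and a set $R(a,q)\subseteq X$ for each transition, such that:

(a1) Each $R(a,q)$ has at most $\rho$ elements.

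(a2) Each $x\in X$ belongs to $R(a,q)$ for at most $\lambda$ transitions of any one row.

(a3) For every $\alpha:\mathcal R\to\mathbb Z$ there is a function $w:X\to[P]$ that satisfies the linear system

$$\sum_{x\in R(a,q)}w(x)\equiv\alpha\big(u(\delta(a,q))\big)\pmod P\qquad\text{for all }(a,q). \tag{4}$$

This is a variant of the multiset batch codes of Ishai *et al.* (2004). Here the batches are the lists of destinations of the rows.

**Proposition 1.** *An FSM with $p\le V^2$ that has a layout of width $V$ and an address code is implemented by a first-order SLRNN with*

$$N=2\rho\,(\lambda|X|+35V)+1 \tag{5}$$

*recurrent units. Its weights are integers bounded by a fixed polynomial in $\rho P$.*

*Proof.* Apply Lemma 1, attaching $j(\delta(a,q))$ and $\eta(a,q)$ to the slot of $(a,q)$, and zeros to unused slots. This gives the data cells and their keys.

Add an *address cell* $(x,i)$ for each $x\in X$ and $i\in[\lambda]$. For each row $u$ and each $x$, give distinct labels in $[\lambda]$ to the transitions of row $u$ whose sets contain $x$. This is possible by (a2). Let $\kappa_{(x,i)}(u)$ be the slot of the transition labelled $i$, or $V$ if there is none.

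For each cell $r$ of either kind, let $w_r$ solve (4) with $\alpha=\kappa_r$. Set $Z_r=\{0,P,\dots,(\rho-1)P\}$ and

$$\ell_r^t=\sum_{x,i}w_r(x)\,c_{(x,i)}^{t-1}-mJ(\mathbf c^{t-1})-a_t+\big(\kappa_r(u(q_0))-mj(q_0)\big)c_*^{t-1}. \tag{6}$$

Put $v_t=mj(q_{t-1})+a_t$. We claim that

$$c_r^t=\mathbf 1[\kappa_r(u(q_{t-1}))=v_t]\qquad\text{for all } t\ge1. \tag{7}$$

For $t=1$ we have $\ell_r^1=\kappa_r(u(q_0))-v_1$. Its absolute value is less than $P$, so it belongs to $Z_r$ exactly when it is zero.

Suppose that (7) holds at time $t$. Then $J(\mathbf c^t)=j(q_t)$. Exactly one cell $(x,i)$ is active for each $x\in R(a_t,q_{t-1})$, and no other address cell is active. Therefore

$$\ell_r^{t+1}=\sum_{x\in R(a_t,q_{t-1})}w_r(x)-v_{t+1}\equiv\kappa_r(u(q_t))-v_{t+1}\pmod P.$$

By (a1), $-P<\ell_r^{t+1}<\rho P$. Hence $\ell_r^{t+1}\in Z_r$ exactly when it is divisible by $P$. Both the key and $v_{t+1}$ lie in $[P]$, so this happens exactly when they are equal. This proves (7).

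Lemma 1 and (3) now give the correct outputs. Each cell costs $2\rho$ units, which yields (5). The bound on the weights follows from (2), (3), (6) and the forms constructed in Lemma 1. □

The input enters (6) only through the integer $a_t$. These networks therefore work equally well with a binary input encoding or with a single input line.

### 2.3 Stability of state representation in the table model

Our networks have integer net inputs, so the usual high-gain argument applies (see Carrasco *et al.* 2000). Let $g$ be any function with limits 0 at $-\infty$ and 1 at $+\infty$. Let $A\ge1$ bound the sum of the absolute incoming weights of each unit, and fix $0<\zeta\le1/(4A)$. Choose $G>0$ such that $|g(\sigma)-g_h(\sigma)|\le\zeta$ whenever $|\sigma|\ge G/4$. Replace each unit $g_h(\sigma)$ by $g(G(\sigma+\frac12))$.

If the activations that a unit receives are within $\zeta$ of their ideal values, then $\sigma+\frac12$ has the correct sign and absolute value at least $\frac14$. The new activation is thus again within $\zeta$ of its ideal value. By induction, this holds for all recurrent and output units on strings of any length. If $g$ equals its limits outside a bounded interval, a large $G$ makes the implementation exact.

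## 3 Implementation of Finite State Machines in SLRNNs using the table model

### 3.1 A limit on the size of first-order SLRNNs

We first establish how small a network can be. The proof is a counting argument in the tradition of Alon *et al.* (1991). To allow arbitrary real weights, we count behaviors on short strings. We use the fact that affine threshold functions induce at most $2Q^D$ labelings of $Q$ points in $\mathbb R^D$ (Cover 1965).

**Theorem 1.** *Let $\mu=\min(m,n)$. For all sufficiently large $n$, some FSM with two output symbols requires*

$$\Omega\Big(\sqrt{\mu n\,\log\mu/\log n}\Big)$$

*recurrent units. If the weights and biases must be integers bounded by a fixed polynomial in $n$, some such FSM requires $\Omega(\sqrt{\mu n})$ units. When $m\le n/2$, these machines can be chosen with multiplicity 1.*

*Proof.* Let $K=\lfloor n/2\rfloor$. We may assume $m\le K$, since otherwise we use $K$ symbols and let the others act as symbol 0. Let $k\ge1$ be the largest integer with $M=m^k\le K$. Then $M>\sqrt K$.

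Take states $s_0,\dots,s_{K-1}$, with start state $s_0$, and a state $r_w$ for each $w\in[m]^k$. The latter states form a shift register:

$$\delta(a,r_{w_1\cdots w_k})=r_{w_2\cdots w_ka},\qquad \eta(a,r_{w_1\cdots w_k})=\mathbf 1[a=w_1].$$

The input $w$ produces $k$ ones from $r_w$, and from no other register state.

Set $\eta(a,s_i)=0$. Set $\delta(a,s_i)=s_{mi+a+1}$ whenever $mi+a+1<K$. These $K-1$ transitions reach every $s_i$ within $k+1$ steps. The other transitions of the states $s_i$, at least $mK/2$ in all, are *free*. Send them to register states, using distinct destinations for transitions that leave the same state.

A state with $f$ free transitions admits $M(M-1)\cdots(M-f+1)\ge(M!)^{f/M}\ge(M/e)^f$ choices. We obtain $2^{\Omega(mn\log n)}$ machines of multiplicity 1. Any two of them are distinguished by a string of length at most $2k+2$: reach a free transition on which they differ, take it, and test the register.

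Now count the behaviors of $N$-unit networks on these strings. There are $2^N$ initial vectors. For each $t\le2k+2$ there are at most $m^{4k}\le n^4$ strings of length $t$. Once the activations on all shorter strings are fixed, each recurrent unit has at most $2n^{4(N+m)}$ possible patterns on the strings of length $t$. Once those are fixed too, the same bound holds for the output unit of symbol 1. Thus there are at most

$$2^N\big(2n^{4(N+m)}\big)^{(2k+2)(N+1)}=2^{O(kN(N+m)\log n)}$$

behaviors. If $N$ units suffice for all our machines, then $N(N+m)=\Omega(mn/k)$.

Since $mk\le m^k\le n$, we have $m\le\sqrt{mn/k}$. It follows that $N=\Omega(\sqrt{mn/k})$, and $k\le\log n/\log m$ gives the first claim.

With polynomially bounded integer weights there are only $2^{O(N(N+m)\log n)}$ networks. Then $N(N+m)=\Omega(mn)$, which gives the second claim. □

### 3.2 Implementation of an arbitrary FSM

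By Proposition 1, the lower bound can be approached with a layout of about $\sqrt{mn}$ rows and about $\sqrt{mn}$ slots, provided that it has a short address code.

We obtain such a code from low-degree polynomials. The value of such a polynomial at a point can be recovered from the other points of any line through it, so transitions with a common destination can use different lines. Short lines require a small field, while the keys require a modulus larger than $V$. We meet both requirements by combining several small primes in one net input.

**Theorem 2.** *There is an absolute constant $C$ such that every FSM with $m$ input symbols and at most $n$ states is implemented by a first-order SLRNN with at most the following numbers of recurrent units:*

(i) $\sqrt{mn}\,(\log n)^{11}\,2^{C\sqrt{\log m\,\log\log m}}$, *if $m\le n$;*

(ii) $70n+1$, *for every $m$.*

*In both cases the weights are integers of absolute value $n^{O(1)}$.*

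*Proof.* For (i), see Appendix 1.

For (ii), we let the input symbols play the part of the rows, so that no address code is needed. Regard $S$ as a subset of $[n]$. Apply Lemma 1 with $\mathcal R=[m]$ and $V=n$, attaching $\delta(a,q)$ and $\eta(a,q)$ to $(a,q)$, and zeros to unused pairs. Give each of the $35n$ data cells the set $Z_r=\{0\}$ and the net input

$$\ell_r^t=\kappa_r(a_t)-J(\mathbf c^{t-1})-q_0c_*^{t-1}.$$

By induction, $c_r^t=\mathbf 1[\kappa_r(a_t)=q_{t-1}]$ and $J(\mathbf c^t)=q_t$ for all $t\ge1$. Equation (3) gives the outputs. □

Theorems 1 and 2 together yield the following.

**Corollary 1.** *As $n\to\infty$, uniformly in $m\ge2$,*

$$N(m,n)=\big(n\min(m,n)\big)^{1/2+o(1)}.$$

*Moreover, $N(m,n)=\Theta(n)$ for $m\ge n$.*

## 4 Implementation of FSMs with few parallel transitions

When the multiplicity is small, the polynomials can be avoided. It is enough to keep a few copies of each state in different rows and to choose carefully which copy each transition enters. Machines of multiplicity 1 were singled out, under the name $\log|\Sigma|$-separable, by Svete and Cotterell (2023).

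**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $m\le n^{1-\varepsilon}$. Every FSM of multiplicity at most $s$ is implemented by a first-order SLRNN with $O_\varepsilon(\sqrt{smn})$ recurrent units and polynomially bounded integer weights.*

*Proof.* See Appendix 2.

Comparison with Theorem 1 gives the exact order for this class.

**Corollary 2.** *For fixed $s\ge1$ and $\varepsilon>0$, and for $n^\varepsilon\le m\le n^{1-\varepsilon}$, the worst-case number of units for FSMs of multiplicity at most $s$ is $\Theta(\sqrt{mn})$.*

A uniformly random transition table on $n$ states has multiplicity greater than $s$ with probability at most $n^2(m/n)^{s+1}$. For $m\le n^{1-\varepsilon}$ and $s=\lceil2/\varepsilon\rceil$, this tends to zero. Hence $O_\varepsilon(\sqrt{mn})$ units suffice for almost all machines in that range.

## 5 Conclusions

The worst-case size of a first-order SLRNN of hard-limiters has been determined up to a factor $n^{o(1)}$ for all input alphabets. It grows like the square root of the number of transitions until $m$ reaches $n$, and it is of order $n$ from then on. The saving over $mn$ units needs no additional layers, time steps or higher-order connections.

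For general machines with $m<n$, we have not closed the gap to a constant factor. It remains open whether $O(\sqrt{mn})$ units always suffice. Proposition 1 would convert any better address code into a smaller network, and Theorem 3 shows that, for $m\le n^{1-\varepsilon}$, any counterexample must have unbounded multiplicity. Finally, the lower bound concerns hard-limiters only, and it does not restrict networks that store information in analog activation values.

## Appendix 1

We prove Theorem 2(i). We may assume that $n$ is large, since part (ii) covers bounded $n$. We use the following Chernoff bound. If $Y$ is a sum of independent random variables in the real interval from 0 to 1, and $\mathbb EY\le\nu$, then

$$\Pr(Y\ge z)\le(e\nu/z)^z\qquad(z>0). \tag{8}$$

We begin by splitting the states that receive too many transitions.

**Lemma 2.** *Every FSM with at most $n$ states has an equivalent FSM with at most $3n$ states, of no larger multiplicity, in which each state receives at most $4m$ transitions.*

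*Proof.* Let $T(q,q')$ be the fraction of symbols that lead from $q$ to $q'$. The matrix $T$ is stochastic. Define the row vector

$$\mathbf x=\sum_{k\ge0}2^{-k}(1,\dots,1)T^k.$$

Its entries are at least 1, their sum is at most $2n$, and $\mathbf xT\le2\mathbf x$.

Make $\lceil x_q\rceil\le2x_q$ copies of each state $q$, all with the outputs of $q$. There are at most $3n$ copies. The number of their transitions that must enter a copy of $q'$ is

$$m\sum_q\lceil x_q\rceil T(q,q')\le4mx_{q'}.$$

Distribute these transitions among the copies of $q'$, at most $4m$ to each, and start at any copy of $q_0$. Parallel transitions of the new machine come from parallel transitions of the old one. □

Let $S'$ and $\delta'$ be the states and transition function of the resulting machine.

**Parameters.** Put

$$L=\lceil\log n\rceil,\qquad \Phi=\sqrt{\log m\,\log\log m},\qquad h=\lceil\max(L^2,2^\Phi)\rceil.$$

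Let $d$ be the least positive integer with $h^d\ge m$, and put

$$H=h^d,\quad B=\lceil\sqrt{mn}/H\rceil,\quad U=BH,\quad V=20L\lceil\sqrt{mn}\rceil,\quad\lambda=240L.$$

Then $d\le L$ and $m\le H\le hm$. Since $m\le n$,

$$\sqrt{mn}\le U\le2h\sqrt{mn},\qquad V\le40L\sqrt{mn}.$$

Also $h=n^{o(1)}$, so $U,V<n^2$.

**The layout.** We use the equivalent machine with states $(i,q)\in\{0,1\}\times S'$, in which symbol $a$ leads from $(i,q)$ to $(1-i,\delta'(a,q))$.

There are two tables of $U$ rows. Each is divided into $B$ *blocks* of $H$ rows. Place each state $(i,q)$ in a uniformly random row of table $i$, independently of all other states. For a row $u$ of table $i$, let $D(u,q')$ count the transitions $(a,(i,q))$ of that row with $\delta'(a,q)=q'$. We require three properties.

**a)** *Each row contains at most $V/m$ states.* Apply (8) with $\nu=3\sqrt{n/m}$ and $z=V/m\ge20L\sqrt{n/m}$. The failure probability for one row is at most $2^{-20L}\le n^{-20}$.

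**b)** *Every $D(u,q')$ is at most $12m$.* Each source state contributes independently, and at most 1, to $D(u,q')/m$. By Lemma 2 the mean is at most $4/U$. Taking $z=12$ in (8), the failure probability for one pair is at most $U^{-12}\le n^{-6}$.

**c)** *At most $\lambda H$ transitions lead from any row into any block.* Fix a row $u$ of table $i$. Condition on a placement in table $i$ that satisfies a) and b). Then $\sum_{q'}D(u,q')\le V$, and the placements in the other table remain independent and uniform.

Divide the number of transitions from $u$ into a given block of the other table by $12m$. The result satisfies the hypothesis of (8) with $\nu=V/(12mB)$. For $z=\lambda H/(12m)\ge20L$,

$$\frac{e\nu}{z}=\frac{eV}{\lambda U}\le\frac e6<\frac12.$$

The conditional failure probability is thus at most $n^{-20}$.

The total failure probability is at most $2Un^{-20}+6Un^{-5}+2UBn^{-20}<1$. Fix a placement with all three properties. By a), numbering the states within each row gives a layout of width $V$.

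**The address code.** Since $dh\ge L^2$, the prime number theorem gives at least $2L$ primes in $(dh,2dh]$. Any $2L$ primes have product at least $n^2>V$. Take these primes in increasing order until their product $P$ first exceeds $V$, and call the resulting set $\Pi$. Then $|\Pi|\le2L$ and $V<P\le2dhV$. Define

$$X=\{(\beta,\pi,x):\ \beta\text{ a block},\ \pi\in\Pi,\ x\in\mathbb F_\pi^{d+2}\}.$$

Identify the rows $u$ of each block with the points $z(u)$ of $[h]^d\times\{0\}^2$. Since $\pi>h$, these points remain distinct modulo each $\pi\in\Pi$.

Consider a transition whose destination lies in row $u'$ of block $\beta$. For each $\pi\in\Pi$ we will choose a line $\Lambda_\pi$ through $z(u')$ in $\mathbb F_\pi^{d+2}$. The transition receives the set

$$R=\{(\beta,\pi,x):\ \pi\in\Pi,\ x\in\Lambda_\pi\setminus\{z(u')\}\}. \tag{9}$$

Condition (a1) then holds with $\rho=4Ldh$. This use of lines follows the Reed-Muller batch codes of Ishai *et al.* (2004).

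To obtain (a2), fix a source row, a block $\beta$ and a prime $\pi$. By c), there are at most $\lambda H$ transitions to serve. We choose their lines one at a time. Call a point *full* if it already lies in $\lambda$ of the chosen sets $\Lambda_\pi\setminus\{z(u')\}$. Each such set has $\pi-1$ points, so fewer than $H\pi\le\pi^{d+1}$ points are full.

The number of lines through a given point is $(\pi^{d+2}-1)/(\pi-1)\ge\pi^{d+1}$, and they are disjoint apart from that point. Hence some line through the required point $z(u')$ has no full point other than possibly $z(u')$ itself. Choosing that line preserves (a2).

To prove (a3), let $\alpha$ be an integer function on the rows. For each $\beta$ and $\pi$, interpolation on the grid $[h]^d$ gives a polynomial $f_{\beta,\pi}$ over $\mathbb F_\pi$, depending only on the first $d$ coordinates, such that

$$f_{\beta,\pi}(z(u))\equiv\alpha(u)\pmod\pi\quad(u\in\beta),\qquad \deg f_{\beta,\pi}\le d(h-1)\le\pi-2.$$

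The restriction of $f_{\beta,\pi}$ to a line is a univariate polynomial of degree at most $\pi-2$. Since $\sum_{\tau\in\mathbb F_\pi}\tau^k=0$ for $0\le k\le\pi-2$, its values sum to zero. Therefore, for $u'\in\beta$,

$$-\sum_{x\in\Lambda_\pi\setminus\{z(u')\}}f_{\beta,\pi}(x)\equiv\alpha(u')\pmod\pi. \tag{10}$$

By the Chinese remainder theorem, choose $w(\beta,\pi,x)\in[P]$ congruent to $-f_{\beta,\pi}(x)$ modulo $\pi$ and to 0 modulo every other prime of $\Pi$. By (10), the sum of $w$ over the set (9) is congruent to $\alpha(u')$ modulo each prime of $\Pi$, and hence modulo $P$. This is (a3).

**The number of units.** We have $p\le mn\le V^2$ and

$$|X|\le2B\cdot2L\cdot(2dh)^{d+2}=4LUh^2(2d)^{d+2}\le8Lh^3(2d)^{d+2}\sqrt{mn}.$$

Proposition 1 therefore gives a network with

$$N=O\big(L^3h^4(2d)^{d+3}\sqrt{mn}\big).$$

Here $h\le2L^22^\Phi$. Also $1\le\Phi\le\log m$, so $d\le1+\log m/\Phi\le2\log m/\Phi$, and

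$$(d+3)\log(2d)=O\Big(\frac{\log m}{\Phi}\log\log m\Big)=O(\Phi).$$

Thus $N\le\sqrt{mn}\,(\log n)^{11}2^{O(\Phi)}$. Finally, $\rho P=n^{O(1)}$, which bounds the weights. □

## Appendix 2

We prove Theorem 3. The matching argument is of the kind used for expander-based batch codes (Ishai *et al.* 2004) and in generalizations of cuckoo hashing (Pagh and Rodler 2004).

We may assume that $s\le m$ and that $n$ is large in terms of $\varepsilon$. Apply Lemma 2 to obtain $S'$ and $\delta'$, and put

$$k=\lceil8/\varepsilon\rceil,\qquad\lambda=ks,\qquad U=\big\lceil5\sqrt{mn/\lambda}\,\big\rceil,\qquad V=\lambda U.$$

Then $5\sqrt{n/k}\le U\le6n$, $UV\ge25mn$ and $5\sqrt{\lambda mn}\le V\le10\sqrt{\lambda mn}$.

Take four tables of $U$ rows. For each $i\in[4]$ and $q\in S'$, place a copy $(i,q)$ independently in a uniformly random row of table $i$. Define $D(u,q')$ as in Appendix 1. We again require three properties.

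**a)** *Each row contains at most $V/m$ states.* Apply (8) with $\nu=3n/U$ and $z=V/m\ge n^{\varepsilon/2}$. Since $e\nu/z\le3e/25<1/2$, the failure probability for one row is at most $2^{-n^{\varepsilon/2}}$.

**b)** *Every $D(u,q')$ is at most $\lambda$.* Since the multiplicity is at most $s$, we may apply (8) to $D(u,q')/s$, with $\nu=4m/(sU)$ and $z=k$. As $\lambda\ge8$,

$$e\nu/z=4em/V\le\sqrt{m/n}\le n^{-\varepsilon/2}.$$

The failure probability for one pair is at most $n^{-4}$, and there are $O(n^2)$ pairs.

**c)** For a row $u$ of table $i$, let $\Gamma(q')$ be the set of the three rows that hold the copies of $q'$ in the other tables. *For every such $u$, every set $T$ of rows of the other tables satisfies*

$$Y_T:=\frac1\lambda\sum_{q':\,\Gamma(q')\subseteq T}D(u,q')\le|T|. \tag{11}$$

To bound the failure probability, fix $u$ and condition on a placement in table $i$ that satisfies a) and b). Then $Y_T$ is a sum of independent variables between 0 and 1, and $Y_T\le V/\lambda=U$. Moreover, $Y_T=0$ if $|T|<3$. Only sizes $z=|T|$ with $3\le z\le U$ remain to be considered.

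The arithmetic-geometric mean inequality gives $\Pr(\Gamma(q')\subseteq T)\le(z/(3U))^3$. Hence $\mathbb EY_T\le z^3/(27U^2)$. By (8), the probability that (11) fails for some $T$ is at most

$$\sum_{z=3}^{U}\Big(\frac{3eU}{z}\Big)^z\Big(\frac{ez^2}{27U^2}\Big)^z=\sum_{z=3}^{U}\Big(\frac{e^2z}{9U}\Big)^z\le U^{-3}\sum_{z\ge3}z^3\Big(\frac{e^2}{9}\Big)^z=O(U^{-3}).$$

There are $4U$ source rows, so a), b) and c) hold together with probability tending to 1. Fix such a placement.

Consider any set of transitions of one row. Let $T$ be the union of the sets $\Gamma(q')$ over their destinations $q'$. By (11), the set contains at most $\lambda|T|$ transitions. Apply Hall's marriage theorem with $\lambda$ places in each destination row. It assigns each transition of the source row to a row of its set $\Gamma(q')$, with at most $\lambda$ transitions assigned to any row. Direct each transition to the copy of $q'$ in its assigned row, and do this for every source row.

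The result is an equivalent FSM which, by a), has a layout of width $V$. Let $X$ be the set of all $4U$ rows, and let the set of each transition consist of its destination row alone. Take $\rho=1$ and $P=V+1$. Condition (a1) is immediate, (a2) follows from the assignment, and (a3) holds with $w=\alpha\bmod P$.

Since $p\le mn\le V^2$, Proposition 1 gives a network with

$$2(4\lambda U+35V)+1=78V+1=O_\varepsilon(\sqrt{smn})$$

recurrent units and polynomially bounded integer weights. □
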